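# Fuel-Limited Drift Counteraction with a Finite Forecast: A Staircase Law for Linear Spacecraft Models

Claude

*Autonomous unpublished manuscript*

## Nomenclature

| | | |
|---|---|---|
| $A,B$ | = | plant matrices |
| $c$ | = | window enlargement factor |
| $d$ | = | drift vector |
| $F$ | = | fuel available to the full-forecast solution |
| $N$ | = | forecast horizon |
| $\mathcal P$ | = | set of sizes $\rho\ge2$ of Jordan blocks of $A$ on the unit circle |
| $R$ | = | fuel enlargement factor |
| $T^*$ | = | guaranteed time |
| $U,X$ | = | admissible input set and state window |
| $\alpha$ | = | staircase exponent |
| $\kappa,\kappa^*$ | = | time-before-exit and its full-forecast maximum |
| $\Phi$ | = | fuel used by a trajectory |
| $\chi$ | = | 1 if $A$ has an eigenvalue outside the unit circle, 0 otherwise |

## I. Introduction

A spacecraft that holds its position or attitude against perturbations spends fuel, and its useful life ends when it can no longer stay in its assigned window. Drift counteraction optimal control (DCOC) maximizes the time until this happens, called the *time-before-exit* [1,2]. Tang, Li, Zidek, and Kolmanovsky [1] showed that, under regularity assumptions, a continuous optimization problem attains the maximum. That problem requires knowledge of the drift over the whole period being optimized.

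In flight, the drift is predictable over a limited horizon only. Receding-horizon DCOC was developed for this situation and applied to fuel-limited station keeping in [3], and it is suggested in [1] as a remedy for model mismatch. Related predictive controllers appear in [4,5]. These works leave open how much of the optimal lifetime can be guaranteed with a finite forecast, and whether extra fuel or a wider window can replace the missing information.

Existing online control theory addresses different settings. For quadratic or strongly convex costs, causal controllers come within a constant factor of the full-forecast optimum [6], and predictive controllers approach it exponentially in the horizon [7]. Those results rely on curvature of the cost, which a fuel budget with a hard window lacks. Preview for safety without a fuel budget is studied in [8]. The closest theory is convex body chasing [9–11], which corresponds to $A=B=I$.

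This paper treats controllable discrete-time linear plants with a compact, convex, symmetric window. The full-forecast solution has fuel $F\ge1$. A controller that sees $N$ steps ahead receives fuel $RF$ and constraints enlarged by a factor $c>1$, as in resource augmentation analysis [12]. We ask for the longest time $T^*$ over which it can match the full-forecast time-before-exit for every drift. Throughout, $N$ and $R$ exceed constants that depend on the plant, the constraints, and $c$.

For linearized geostationary station keeping with any such window, and for linearized thruster attitude control with a box or ellipsoidal window, the answer for every noninteger $c>1$ is, up to constant factors,

$$T^*\asymp F\,N^2R^{\lceil c\rceil}. \tag{1}$$

Thus, widening the window from $c=1.01$ to $c=1.99$ changes only the constant, while crossing an integer gains a full power of $R$. No finite combination of horizon, fuel, and window matches the full-forecast solution indefinitely.

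Equation (1) is a case of Theorem 1, which covers plants of spectral radius one with Jordan blocks of any sizes and frequencies. Its upper bound holds for every window. The bound is attained for every window when $c<2$, and for all noninteger $c$ under a geometric condition on the window. Theorem 2 needs no such condition. For every controllable plant, it gives the order of the horizon required for a mission of length $T$: bounded, logarithmic, or a root of $T$, according to the Jordan structure.

The controller uses Sellke's chasing algorithm [11] as a subroutine. It joins successive plans by averaging, an idea related to [13]. The new ingredients are a cascade of estimators on separated time scales, which converts window width into fuel savings, and a drift that defeats every controller on the same scales.

Section II formulates the problem. Section III proves the results. Section IV applies them to spacecraft models, and Section V concludes.

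## II. Drift Counteraction Optimal Control with a Finite Forecast

Consider

$$x_{k+1}=Ax_k+Bu_k+d_k,\qquad x_k\in\mathbb R^n, \tag{2}$$

with $(A,B)$ controllable and an arbitrary drift sequence $d$. The window $X$ is the unit ball of a norm $\|\cdot\|$. An input $u$ consumes fuel $|u|$, where $|\cdot|$ is a norm. The set $U$ is closed and convex and contains zero in its interior.

**Definition 1.** For $x_0\in X$, the time-before-exit with window $cX$ and fuel $G$ is

$$\kappa_{c,G}=\sup\Big\{k:\ x_i\in cX\text{ for }i\le k,\quad \sum_{i<k}|u_i|\le G\Big\}.$$

The maximum time-before-exit $\kappa^*(x_0,d)$ is the supremum of $\kappa_{1,F}$ over all $U$-valued input sequences.

This is the problem of [1] with the remaining fuel as an additional state and no bound on the planning horizon. By compactness, the supremum is attained even when it is infinite.

**Definition 2.** A controller with horizon $N$ chooses $u_k\in cU$ as a deterministic function of $x_0,d_0,\dots,d_{k+N-1}$. It may depend on $F$, $R$, and $c$. The *guaranteed time* $T^*$ is the supremum of those $T$ for which some such controller satisfies

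$$\kappa_{c,RF}\ge\min\{\kappa^*(x_0,d),T\}\qquad\text{for all }x_0\in X\text{ and all }d.$$

For $\rho\ge2$ and $c>1$, put $J=\lfloor c\rfloor$, $m=\lceil J/2\rceil$, and

$$\alpha(\rho,c)=\frac{m\rho}{\rho-1}+\begin{cases}0,&J\text{ odd},\\1,&J\text{ even},\end{cases}\qquad \mathcal T=F\min_{\rho\in\mathcal P}N^\rho R^{\alpha(\rho,c)}. \tag{3}$$

We set $\mathcal T=\infty$ if $\mathcal P$ is empty. Note that $\alpha(2,c)=\lfloor c\rfloor+1$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide constants that depend on the plant, the constraints, the norms, $c$, and any fixed tolerances. These constants never depend on $F$, $N$, $R$, $T$, or the time scales introduced below. We assume $F\ge1$, $N\ge N_0$, and $R\ge R_0$, where $N_0$ and $R_0$ are sufficiently large constants of the same kind. The constant $\gamma>0$ depends only on $A$ and may decrease from line to line.

**Remark 1.** A fuel margin is needed even for $A=B=I$. Take $X=U=[-1,1]^n$, Euclidean fuel, and $c<2$. Let the drift displace each coordinate once by $\pm2$, at times more than $N$ apart. Choose each sign just before it enters the forecast, so that it pushes that coordinate away from zero. The controller must spend $n(2-c)$, whereas fuel $\sqrt n$ suffices with a full forecast.

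## III. Theoretical Results

Lemmas 1–3 construct maneuvers, Lemmas 4–6 construct the controller, and Lemmas 7 and 8 construct the worst-case drifts. Theorems 1 and 2 then follow.

### A. Notation and maneuvers

A *trajectory* is a sequence $z$, together with inputs $v$, such that $z_{k+1}=Az_k+Bv_k$. Its fuel is $\Phi(z)=\sum_k|v_k|$. Put

$$s_k=-A^kx_0-\sum_{i<k}A^{k-1-i}d_i.$$

Then $x=g-s$, where $g$ is the trajectory with $g_0=0$ and input $u$. At time $k$ the controller knows $s_0,\dots,s_{k+N}$. A sequence $w$ is *causal* if $w_k$ is a function of $s_0,\dots,s_k$.

We also write $|\cdot|$ for fixed auxiliary norms. For any sequence $z$, let $\mathcal Dz_k=z_{k+1}-Az_k$. Choose $K$ with $(A+BK)^n=0$. The *deadbeat realization* $\hat z$ of $z$ is the trajectory with the same initial state and with input $v_k=K(\hat z_k-z_k)$. It satisfies

$$|\hat z_k-z_k|+|v_k|\lesssim\sum_{i=1}^n|\mathcal Dz_{k-i}|, \tag{4}$$

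where terms before the initial time are omitted. The feedback $K$ also steers any state $\xi$ to zero in $n$ steps, with states and inputs of size $O(|\xi|)$.

Fix a Jordan basis closed under conjugation. Let $x^s$ and $x^u$ be the components of $x$ for eigenvalues inside and outside the unit circle. A *block* will always mean a Jordan block with $|\lambda|=1$. In a block of size $\rho$, the coordinates satisfy $(Ax)^{(i)}=\lambda x^{(i)}+x^{(i+1)}$, where the last term is absent for $i=\rho$.

Let $P_\rho$ retain the first coordinates of the blocks of size $\rho$ and set all other coordinates to zero. Put $E_\rho=P_\rho\mathbb R^n$. Let $\Lambda$ multiply each block by its eigenvalue and leave $x^s$ and $x^u$ unchanged.

For time scales $\mathbf h=(h_\rho)$ with $h_\rho\ge1$, define

$$|x|_{\mathbf h}=|x^s|+\sum_{\text{blocks}}\ \sum_{i=1}^\rho h_\rho^{\,i-\rho}|x^{(i)}|,\qquad V_{\mathbf h}(z)=\sum_k|z_{k+1}-\Lambda z_k|_{\mathbf h}. \tag{5}$$

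Blocks of size one have weight one. We write $|x|_\ell$ and $V_\ell$ when all scales equal $\ell$. The seminorm $|\cdot|_{\mathbf h}$ is $\Lambda$-invariant and is a norm on $\{x^u=0\}$. Moreover, $|x|_{\mathbf h}\lesssim|x|$, and the binomial formula gives $|A^kx|_\ell\lesssim|x|_\ell$ for $0\le k\le\ell$.

We use the following published result.

**Chasing theorem** (Sellke [11, Theorem 1.1]). *In a normed space of dimension at most $n$, let nonnegative convex functions $\mathcal C_t$ be revealed one at a time. A deterministic online algorithm, starting at zero, chooses points $p_t$ such that $\sum_t\big(\mathcal C_t(p_t)+|p_t-p_{t-1}|\big)$ is at most $n+1$ times its minimum over all sequences starting at zero, on every initial segment. If convex bodies are revealed instead and $p_t$ must lie in the $t$-th body, the movement is at most $n$ times the minimum.*

The first lemma is a discrete inequality of Landau–Kolmogorov type.

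**Lemma 1.** *Let $z$ be a trajectory on an interval of $h\ge n$ steps, with $\|z_k\|\le Z$ and fuel $\varphi$. Throughout the interval, every block of size $\rho$ satisfies*

$$|z_k^{(i)}|\lesssim Zh^{1-i}+\varphi h^{\rho-i}.$$

*At distance at least $t$ from both ends, $|z_k^s|+|z_k^u|\lesssim Ze^{-\gamma t}+\varphi$.*

*Proof.* The $i$-th coordinate of the forced response is $O(\varphi h^{\rho-i})$. The first coordinate of the free response is $\lambda^k$ times a polynomial of degree less than $\rho$, and this polynomial is therefore $O(Z+\varphi h^{\rho-1})$ on the interval. Interpolation at $\rho$ nearly equally spaced integers bounds its $(i-1)$-th difference by $O\big(h^{1-i}(Z+\varphi h^{\rho-1})\big)$. That difference has the same modulus as the $i$-th coordinate of the free response. For the last claim, solve the stable part forward and the unstable part backward. ∎

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/3]$ and zero on $[2/3,\infty)$.

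**Lemma 2.** *Let $\mathsf e_i$ be the $i$-th basis vector of a block of size $\rho$, and let $h\ge4n$ be an integer. There is a complex trajectory with $z_0=\mathsf e_i$, $z_h=0$, $|z_k|\lesssim h^{i-1}$, and $|v_k|\lesssim h^{i-1-\rho}$. If $i=1$, then $z_k=\theta(k/h)A^k\mathsf e_1+O(1/h)$.*

*Proof.* Put $\zeta_k^{(1)}=\theta(k/h)(A^k\mathsf e_i)^{(1)}$ and $\zeta_k^{(l+1)}=\zeta_{k+1}^{(l)}-\lambda\zeta_k^{(l)}$. Then $|\zeta_k^{(l)}|\lesssim h^{i-l}$ for $l\le\rho+1$. The first $\rho$ of these coordinates define a sequence $\zeta$ that starts at $\mathsf e_i$, vanishes for $k\ge2h/3$, and has $\mathcal D\zeta=\zeta^{(\rho+1)}\mathsf e_\rho$. Take $z=\hat\zeta$ and use (4). ∎

Real states are steered by superposing these trajectories and taking real parts. The next lemma will let the controller pass from one plan to another while staying close to the segment between them.

**Lemma 3.** *Fix $Z,\varepsilon>0$ and let $\ell$ be sufficiently large. For every trajectory $z$ on $[0,\ell]$ with $\|z_k\|\le Z$, there are a trajectory $z'$ and numbers $\vartheta_k\in[0,1]$ such that $z_0'=z_0$, $z_\ell'=0$, and*

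$$\|z_k'-\vartheta_kz_k\|\le\varepsilon,\qquad |v_k'-\vartheta_kv_k|\le\varepsilon,\qquad \Phi(z')\lesssim\Phi(z)+|z_0|_\ell+\chi e^{-\gamma\ell}.$$

*Proof.* Write $\varphi=\Phi(z)$. For an integer $M$, let $\ell'=\lfloor\ell/(2M)\rfloor$, and consider the cut times $t=\lceil\ell/4\rceil+i\ell'$, $0\le i<M$. For each cut time, follow $z$ until $t$ and then steer the components of $z_t$ to zero as follows. Note that $|z_t|_\ell\lesssim|z_0|_\ell+\varphi$.

Use the feedback $K$ for $z_t^s$, $z_t^u$, and the blocks of size one. States and inputs are then $O(1)$. The fuel obeys the claimed bound, by Lemma 1 in the case of $z_t^u$.

For a block of size $\rho\ge2$, use Lemma 2 with

$$h=\begin{cases}\ell',&\varphi\le(\ell')^{1-\rho},\\ \max\{4n,\lceil\varphi^{-1/(\rho-1)}\rceil\},&\text{otherwise}.\end{cases}$$

Then $h\le\ell'$, and either $h=4n$ or $\varphi h^{\rho-1}\lesssim1$. In both cases $|z_t^{(i)}|\lesssim h^{1-i}$, by boundedness or by Lemma 1 on $[t,t+h]$. States and inputs are therefore $O(1)$, with a constant independent of $M$. The fuel is $O\big(\sum_ih^{i-\rho}|z_t^{(i)}|\big)$. For the first choice of $h$ this is $O(|z_t|_\ell)$, with a constant depending on $M$. For the second it is $O(h^{1-\rho})=O(\varphi)$.

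Let $z'$ be the average of the $M$ resulting trajectories, and let $\vartheta_k$ be the fraction of cut times later than $k$. At any time, at most one trajectory is being steered. Both errors are thus $O(1/M)$, and it suffices to fix $M$ large. ∎

### B. The controller

We first reduce control to causal estimation. In this subsection, $T$ is a mission length, and $\Phi$, $V$, and unmarked sums over time run over $0\le k<T+N$ unless another range is stated.

**Lemma 4.** *Fix $\sigma\ge1$ and $\varepsilon>0$, let $N$ be sufficiently large, and put $\ell=\lfloor N/2\rfloor$. For each causal $w$ with $w_0=0$, there is a control law with horizon $N$ that has the following property. Suppose a trajectory $f$ has $f_0=0$, inputs in $(1+\varepsilon)U$, and $\|f_k-s_k\|\le\sigma$ for all $k$. Then $\|x_k\|\le\sigma+\varepsilon$ and $u_k\in(1+2\varepsilon)U$ for all $k$, and for every $T$,*

$$\sum_{k<T}|u_k|\lesssim\Phi(f)+V_\ell(f-w)+\chi Te^{-\gamma N}. \tag{6}$$

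*Proof.* A *plan at step $t\ge0$* is a trajectory $a$ on $[t\ell,(t+2)\ell]$ with inputs in $(1+\varepsilon)U$ and $\|a_k-s_k\|\le\sigma$. Its initial state is free, except that $a_0=0$ when $t=0$. The plans form a compact convex set that contains the restriction of $f$. For $p$ with $p^u=0$, define

$$\mathcal C_t(p)=\min_{\text{plans }a}\Big\{\Phi(a)+\sum_{k\in\{t\ell,(t+1)\ell\}}|a_k-w_k-\Lambda^kp|_\ell\Big\}.$$

This function is finite, nonnegative, convex, and known at time $t\ell$. Apply the chasing theorem in the norm $|\cdot|_\ell$ to obtain $p_t$, and let $a^t$ be a minimizing plan for $\mathcal C_t(p_t)$.

Put $e=f-w$. Compare $p_t$ with the points $\Lambda^{-t\ell}e_{t\ell}$, with their unstable parts removed. Since $\Lambda$ is an isometry, this gives

$$\sum_{t\ell<T}\big(\mathcal C_t(p_t)+|p_t-p_{t-1}|_\ell\big)\lesssim\Phi(f)+V_\ell(e). \tag{7}$$

For $t\ge1$, the triangle inequality gives

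$$|a^{t-1}_{t\ell}-a^t_{t\ell}|_\ell\le\mathcal C_{t-1}(p_{t-1})+|p_t-p_{t-1}|_\ell+\mathcal C_t(p_t). \tag{8}$$

Set $g=a^0$ on $[0,\ell]$. On $[t\ell,(t+1)\ell]$, $t\ge1$, apply Lemma 3 to $z=a^{t-1}-a^t$, with $Z=2\sigma$, and set $g=a^t+z'$. These pieces join into a trajectory. Up to the tolerance in Lemma 3, its states and inputs are convex combinations of those of two plans. A small enough tolerance gives the state and input bounds. Summing the fuel bound of Lemma 3 and using (7) and (8) gives (6). ∎

The estimate $w$ will be built from smoothing filters. To reach the exact thresholds in $c$ beyond $c=2$, these filters must have gain close to one in the window norm. The following condition ensures this.

**Assumption 1.** For some choice of Jordan basis, there are linear maps $\Pi_\rho:\mathbb R^n\to E_\rho$, $\rho\in\mathcal P$, that agree with $P_\rho$ on all blocks of size at least two and satisfy

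$$\sum_{\rho\in\mathcal P}A^{k_\rho}\Pi_\rho X\subset X\qquad\text{for all integers }k_\rho\ge0.$$

**Remark 2.** Assumption 1 holds in each of the following cases.

1. The matrix $A$ is arbitrary, and $X$ is defined by separate bounds on the moduli of the Jordan coordinates. Take $\Pi_\rho=P_\rho$.
2. All blocks of size at least two have eigenvalue $1$ and a common size $\rho$, and some projection $\Pi$ onto $E_\rho$ maps $X$ into itself. Such a projection exists if $X$ is an ellipsoid, or if $X$ is the product of a set in $E_\rho$ and a set in a complement. By the Hahn–Banach theorem, it exists for every $X$ if $\dim E_\rho=1$.

To check case 2, consider the map $x\mapsto(\Pi(A-I)^{i-1}x)_{i=1}^\rho$ on the sum of these blocks. It is injective, because the last nonzero vector $(A-I)^ix$ lies in $E_\rho$. By a dimension count it defines Jordan coordinates, and in these coordinates $\Pi$ agrees with $P_\rho$ on the blocks.

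In the next lemma, we use the maps of Assumption 1 if that assumption holds and $\chi=0$. Otherwise we use $\Pi_\rho=P_\rho$. Sequences are extended by zero to negative times.

**Lemma 5.** *Fix $\varepsilon>0$. For all sufficiently large scales $\mathbf h$, there is a real, strictly causal, linear time-invariant filter $S$ with the following properties.*

1. *If $\sup_k\|z_k\|\le1$, then for every $k$,*
$$|\mathcal DSz_k|+|(Sz)_{k+1}-\Lambda(Sz)_k|_{\mathbf h}\lesssim\sum_{\rho\in\mathcal P}h_\rho^{-\rho}.$$
*If also $\chi=0$ and Assumption 1 holds, then $\sup_k\|(Sz)_k\|\le1+\varepsilon$.*
2. *If $z_0=0$, then $\sum|\mathcal DSz|\lesssim V_{\mathbf h}(z)$.*
3. *If $z_0=0$, then $\sum|\mathcal DSz|+V_{\mathbf h}(z-Sz)\lesssim\sum|\mathcal Dz|$.*

*Proof.* We first construct a scalar kernel. Write $\Delta$ for the forward difference and $\delta$ for the unit impulse. Let $\psi$ be the coefficient sequence of a real polynomial that equals one at $1$ and vanishes at every ratio of two distinct eigenvalues of $\Lambda$.

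Sample a fixed nonzero, nonnegative smooth function supported in $[1,2]$ at the points $k/h$, and normalize the samples to have sum one. Call the result $\beta_h$, and put $\nu_h=\psi*\beta_h$. Then

$$\sum_k\nu_h(k)=1,\qquad\|\nu_h\|_1\le1+O(1/h),\qquad\|\nu_{Mh}*(\delta-\nu_h)\|_1\lesssim1/M.$$

The last bound holds because $\delta-\nu_h$ has sum zero and support of length $O(h)$, while $\|\Delta\nu_{Mh}\|_1\lesssim1/(Mh)$.

For $h=h_\rho$, define, with products denoting convolution,

$$\mu=\delta-\prod_{i=0}^{\rho-1}(\delta-\nu_{M^ih})=\sum_{i=0}^{\rho-1}\nu_{M^ih}*\prod_{l<i}(\delta-\nu_{M^lh}).$$

The first expression shows that convolution with $\mu$ reproduces polynomials of degree less than $\rho$. The second shows that $\|\mu\|_1\le1+\varepsilon/2$ for a fixed large $M$ and all large $h$. It also shows that $\mu$ is supported in $[h,Ch]$ for a constant $C$, and that $\mu=\psi*\mu'$ with $\|\Delta^i\mu'\|_1\lesssim h^{-i}$ for $0\le i\le\rho$.

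Now consider a block of size $\rho\ge2$ and eigenvalue $\lambda$. In this block, set

$$y_k=\lambda^{-k}(\Pi_\rho z_k)^{(1)},\qquad(Sz)_k^{(i)}=\lambda^{k+i-1}(\Delta^{i-1}\mu*y)_k.$$

All coordinates of $Sz$ outside such blocks are zero. The $i$-th coordinate of $(Sz)_{k+1}-\Lambda(Sz)_k$ has modulus $|(\Delta^i\mu*y)_k|$. Only the last coordinate of $\mathcal DSz_k$ is nonzero, and its modulus is $|(\Delta^\rho\mu*y)_k|$.

*Property 1.* The first bound follows from $\|\Delta^i\mu\|_1\lesssim h^{-i}$. The first coordinates of $(Sz)_k$ form the vector $\sum_\rho\sum_l\mu_lA^l\Pi_\rho z_{k-l}$, where $\mu$ depends on $\rho$. By Assumption 1, convexity, and symmetry, this vector lies in $(1+\varepsilon/2)X$. The other coordinates are $O(1/h_\rho)$.

*Property 2.* The sequence $z$ is a sum of shifted responses $\Lambda^k\xi\,1_{k\ge0}$, one for each increment $\xi=z_{l+1}-\Lambda z_l$. By linearity and causality, it suffices to treat one response and to sum over all times.

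The coordinate $\xi^{(1)}$ of the block contributes a step to $y$, at cost $|\xi^{(1)}|\,\|\Delta^{\rho-1}\mu\|_1\lesssim h^{1-\rho}|\xi^{(1)}|$. The only other contributions come from $\xi^s$ and the blocks of size one, which have weight one in (5). They are multiples of $y_k=\omega^k1_{k\ge0}$, with $\omega$ a ratio of eigenvalues of $\Lambda$. For these sequences,

$$\|\Delta^i\mu*y\|_1\lesssim1\qquad(1\le i\le\rho), \tag{9}$$

because $\Delta y$ is an impulse if $\omega=1$, and $\psi*y$ has bounded support otherwise.

*Property 3.* In the same way, it suffices to treat $z_k=A^k\xi\,1_{k\ge0}$ with $|\xi|\le1$. The unstable part contributes nothing. For the stable part and the blocks of size one, $V_{\mathbf h}(z)\lesssim1$. In that case $y$ is a combination of the sequences in (9) and an exponentially decaying sequence, so the terms involving $Sz$ are also $O(1)$.

Suppose finally that $\xi$ lies in a block of size $\rho\ge2$. Then $y$ is a polynomial of degree less than $\rho$ multiplied by $1_{k\ge0}$, and $z_k^{(i)}=\lambda^{k+i-1}\Delta^{i-1}y_k$ for $k\ge0$. Polynomial reproduction gives $(Sz)_k=z_k$ for $k\ge Ch$. Also,

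$$\sum_{k\le Ch}|\Delta^iy_k|\lesssim h^{\rho-i}\qquad(1\le i\le\rho),$$

and the same bound holds for $\mu*\Delta^iy$. The weights in (5) cancel these powers, and the initial jump of $z$ contributes $O(1)$. Hence $V_{\mathbf h}(z-Sz)\lesssim1$. Since $\|\Delta^\rho y\|_1\lesssim1$, we also have $\sum|\mathcal DSz|\lesssim1$. ∎

We now alternate chasing and smoothing. Each round uses two units of window width and moves the estimate to a shorter time scale. The fuel costs of successive rounds add, while their gains multiply.

**Lemma 6.** *Let $c>1$ be a noninteger. Suppose that $c<2$, or that $\chi=0$ and Assumption 1 holds. There are a constant $c_1>0$ and a controller with horizon $N$ such that, for all $x_0\in X$ and all $d$,*

$$\kappa_{c,RF}\ge\min\{\kappa^*,\ c_1\mathcal T,\ c_1RFe^{\gamma N}\}.$$

*The last term is omitted if $\chi=0$.*

*Proof.* We may assume $\kappa^*=\infty$. Indeed, a finite $\kappa^*$ becomes known when $s_{\kappa^*+1}$ is revealed. From that index on, the controller can replace $s$ by the zero-input continuation of an optimal trajectory. The modified sequence is causal, agrees with $s$ through time $\kappa^*$, and has infinite maximum time-before-exit.

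There is thus a trajectory $f$, unknown to the controller, with $f_0=0$, inputs in $U$, total fuel at most $F$, and $\|f_k-s_k\|\le1$ for all $k$.

*Parameters.* Put $\sigma_m=0$ if $J$ is odd and $\sigma_m=1+\varepsilon$ if $J$ is even. Let $\sigma_{i-1}=(1+\varepsilon)(\sigma_i+2)$. As $\varepsilon\to0$ we have $\sigma_1\to J-1$, so we can fix $\varepsilon$ with $\sigma_1+1+2\varepsilon\le c$.

For $Q\ge1$ and $0\le i\le m$, define the scales

$$h_\rho(i)=\ell\,Q^{i/(\rho-1)},\qquad\ell=\lfloor N/2\rfloor.$$

Let $V_i$ and $S_i$ be the corresponding variations and filters. By (5), $V_{i-1}\le QV_i$. Suppose that

$$T+N\le F\min_{\rho\in\mathcal P}\ell^\rho Q^{\alpha(\rho,c)}. \tag{10}$$

Then $(T+N)\sum_\rho h_\rho(m)^{-\rho}$ is $O(F)$ for odd $J$ and $O(QF)$ for even $J$.

For $i=m,m-1,\dots,1$, we construct a causal sequence $w$ and a sequence $q$, with $w_0=q_0=0$, such that

$$\sup_k\|q_k\|\le\sigma_i,\quad\sup_k|\mathcal Dq_k|\lesssim\ell^{-2},\quad\sum|\mathcal Dq|\lesssim QF,\quad V_i(f+q-w)\lesssim F. \tag{11}$$

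The controller computes only $w$.

*Initial step.* Take $w=S_ms$. If $J$ is odd, take $q=0$, so that

$$f+q-w=(f-S_mf)+S_m(f-s).$$

If $J$ is even, take $q=S_m(s-f)$, so that $f+q-w=f-S_mf$. In both cases, (11) follows from properties 1 and 3 of Lemma 5. When $c<2$, we have $J=m=1$, and the construction ends here without using Assumption 1 or $\chi=0$.

*Inductive step.* Suppose (11) holds for some $i\ge2$, and put $e=f+q-w$. Then $e_k$ belongs to the known convex body

$$Y_k=s_k-w_k+(\sigma_i+1)X.$$

Chase the bodies $\Lambda^{-k}Y_k$, $k\ge1$, in the norm $|\cdot|_{\mathbf h(i)}$. Multiplying the chosen points by $\Lambda^k$ gives a causal sequence $a$ with $a_0=0$, $a_k\in Y_k$, and $V_i(a)\le nV_i(e)\lesssim F$. Define

$$z=w+a-f=q+(a-e),\qquad q'=S_{i-1}z,\qquad w'=S_{i-1}(w+a).$$

Since $a_k\in Y_k$ and $\|s_k-f_k\|\le1$, we have $\|z_k\|\le\sigma_i+2$. Property 1 gives the first two bounds in (11) for $q'$ at level $i-1$. Properties 3 and 2, applied to $q$ and $a-e$ respectively, give

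$$\sum|\mathcal Dq'|\lesssim\sum|\mathcal Dq|+V_{i-1}(a-e)\lesssim QF.$$

Finally, $f+q'-w'=f-S_{i-1}f$, so property 3 gives the last bound in (11).

*Conclusion.* Take $q$ and $w$ at level $i=1$, and put $\tilde f=f+\hat q$. By (4) and (11), for large $N$ this trajectory has inputs in $(1+\varepsilon)U$ and satisfies

$$\|\tilde f_k-s_k\|\le\sigma_1+1+\varepsilon,\qquad\Phi(\tilde f)\lesssim QF,$$

$$V_\ell(\tilde f-w)\lesssim QV_1(f+q-w)+\sum|\mathcal Dq|\lesssim QF.$$

Lemma 4 now keeps $x_k\in cX$ and $u_k\in cU$ at all times. The fuel used before time $T$ is at most $C_1(QF+\chi Te^{-\gamma N})$, where $C_1$ does not depend on $Q$.

Choose $Q=R/(2C_1)$. The fuel is then at most $RF$ whenever (10) holds and $2C_1\chi T\le RFe^{\gamma N}$. The right side of (10) is comparable to $\mathcal T$ and is at least $\ell^2\ge2N$. Since the controller does not depend on $T$, the lemma follows. ∎

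### C. Worst-case drifts

The next drift displaces the state several times in one direction, each time faster. A controller that resists one displacement pays for a fast maneuver. The full-forecast solution prepares for that displacement during the preceding, slower stage, at a much lower cost. A controller that resists none of them leaves the window.

**Lemma 7.** *Let $\rho\in\mathcal P$ and $c>1$. For every controller with horizon $N$, even one with unconstrained inputs, there is a drift in the range of $B$ with $\sup_k|d_k|\lesssim N^{-\rho}$ such that, for $x_0=0$,*

$$\kappa^*=\infty,\qquad\kappa_{c,RF}\lesssim FN^\rho R^{\alpha(\rho,c)}.$$

*Proof.* *Direction.* Let $P=\sum_{\rho'\ge1}P_{\rho'}$, $E=P\mathbb R^n$, and $E_>=\bigoplus_{\rho'>\rho}E_{\rho'}$. On $E$, where $A=\Lambda$, define

$$\|y\|_E=\sup_{k\in\mathbb Z}\|\Lambda^ky\|,\qquad[y]=\min_{\zeta\in E_>}\|y+\zeta\|_E.$$

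Take a nonzero vector of $E_\rho$, subtract a nearest point of $E_>$, and normalize. This gives $\xi\in E_\rho\oplus E_>$ with $\|\xi\|_E=[\xi]=1$.

Choose $r<1$ and $\varepsilon>0$ such that

$$r(J+1)-\varepsilon>(1+\varepsilon)(c+\varepsilon). \tag{12}$$

The nonnegative powers of $\Lambda$ are dense in a compact group. Hence there is an $L$ with

$$\|y\|_E\le(1+\varepsilon)\max_{0\le l\le L}\|A^ly\|\qquad(y\in E). \tag{13}$$

Given a sign $\varsigma$, a trajectory *holds level $b$* if it equals $\varsigma rbA^k\xi$ with zero input. By Lemma 2, it can *glide* from level $b$ to level $b'$ in $h$ steps. For bounded levels, a glide uses inputs $O(h^{-\rho})$ and fuel $O(h^{1-\rho})$. It stays within $O(1/h)$ of the moving level $\theta b+(1-\theta)b'$.

We build $s$ from holds and glides. The drift is $d=-\mathcal Ds$, which lies in the range of $B$ and vanishes during holds.

*Episodes.* Let $M$ be a large integer, let $\eta\in(0,1)$ be small, and put $Q=C_2R$ with $C_2$ large. These constants are fixed below in that order. For $0\le i\le m$, define

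$$H_i=\lceil NQ^{(m-i)/(\rho-1)}\rceil,\qquad b_i=J+1-2(m-i).$$

Put $b_{-1}=0$. Let $i_0=1$ if $J$ is odd, in which case $b_0=0$. Let $i_0=0$ if $J$ is even, in which case $b_0=1$. An episode has three parts.

1. *Wait.* Hold level zero for $MH_0$ steps. If the controller spends at least $\eta H_{i_0}^{1-\rho}$ during the last $MH_{i_0}$ of them, go to the reset. Otherwise, let $\tau$ be the current time, write $y_k=\Lambda^{-k}Pg_k$, and choose $\varsigma$ so that
$$[y_\tau-\varsigma r(J+1)\xi]\ge r(J+1). \tag{14}$$
One of the two signs works, by the triangle inequality.
2. *Stages $i=i_0,\dots,m$.* Hold level $b_{i-1}$, glide to $b_i$, and hold $b_i$, for $H_i$ steps each. If the controller spends at least $\eta H_i^{1-\rho}$ during the stage, go to the reset.
3. *Reset.* Hold the current level for $H_0$ steps, then glide to zero in $H_0$ steps.

Each decision is followed by at least $N$ steps of zero drift. The inputs that precede a decision therefore do not depend on it, and the construction is consistent with the forecast. Repeat episodes until the controller has left $cX$ or spent more than $RF$. Finish that episode and set $d=0$ afterward.

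*The controller must reach a fuel threshold or leave the window.* Suppose that in some episode it does neither. Then $g=x+s$ is bounded there by a constant. Put $\delta_0=1/M+\eta M^n$. Lemma 1, applied to the last $MH_{i_0}$ steps of the wait, gives

$$|g_\tau^{(l)}|\lesssim\delta_0H_{i_0}^{1-l}\qquad(l\ge2)$$

in every block of size at most $\rho$. The scales $H_i$ decrease, and there are at most $m+1$ stages. Variation of constants therefore gives $|g_k^{(l)}|\lesssim\delta_0H_i^{1-l}$ throughout stage $i$, for the same blocks and indices.

In these blocks, the coordinate of $y$ changes in one step by at most $|g_k^{(2)}|+O(|u_k|)$, where the first term is absent for size one. Larger blocks do not affect the seminorm $[\cdot]$. Thus $[y_k-y_\tau]\lesssim\delta_0$ throughout the stages, with a constant independent of $M$, $\eta$, and $Q$. Fix $M$ and then $\eta$ so that $[y_k-y_\tau]\le\varepsilon$.

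Let $k$ be the middle of the last hold in stage $m$, where $s_k=\varsigma r(J+1)A^k\xi$. The fuel used in this stage is less than $1/N$. For fixed $h\ge n$ and large $N$, Lemma 1 on $[k-h,k+h]$ gives

$$|g_k-Pg_k|\lesssim h^{-1}+e^{-\gamma h}+h^n/N.$$

Taking $h$ and then $N_0$ large, we obtain $\|x_{k+l}-A^l(Pg_k-s_k)\|\le\varepsilon$ for $0\le l\le L$. By (14) and (13),

$$r(J+1)-\varepsilon\le[y_k-\varsigma r(J+1)\xi]\le\|Pg_k-s_k\|_E\le(1+\varepsilon)(c+\varepsilon).$$

This contradicts (12).

*The full-forecast solution.* Define $f$ after the whole drift has been fixed. It starts each episode at level zero. Whenever a stage $i\ge1$ is played, $f$ glides to level $b_i-1$ during the preceding $H_{i-1}$ steps, while $s$ holds level $b_{i-1}=b_i-2$. In the reset, $f$ glides to zero together with $s$. At all other times it holds its level.

The levels of $f$ and $s$ always differ by at most one. Hence $\|f_k-s_k\|\le r+O(1/N)\le1$, and the inputs of $f$ lie in $U$, for large $N$.

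If the reset follows the wait or stage $0$, then $f$ spends nothing in that episode. If it follows stage $i\ge1$, then $f$ spends $O(H_{i-1}^{1-\rho})=O(H_i^{1-\rho}/Q)$. Fix $C_2$ so that this is at most $\eta H_i^{1-\rho}/(2R)$.

In every episode before the last, $f$ then spends at most $1/(2R)$ times what the controller spends. These episodes cost $f$ at most $F/2$ in total. The last episode costs at most $1/2\le F/2$. Therefore $\kappa^*=\infty$.

*Duration.* Each episode lasts $O(H_0)$ steps. Each one before the last costs the controller at least $\eta H_{i_0}^{1-\rho}$. Consequently,

$$\kappa_{c,RF}\lesssim RF\,H_{i_0}^{\rho-1}H_0\asymp FN^\rho R^{\frac{m\rho}{\rho-1}+1-i_0}=FN^\rho R^{\alpha(\rho,c)}.\qquad∎$$

**Lemma 8.** *If $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$, then $T^*\lesssim RFN|\lambda|^N$.*

*Proof.* Let $\omega$ be a nonzero row vector with $\omega A=\lambda\omega$. Choose a real $\xi$ in the unstable subspace with $\omega\xi\ne0$. Define a two-sided trajectory by $z_k=A^k\xi$ for $k\le0$, using the inverse of $A$ on that subspace, and then steer it to zero in $n$ steps. For signs $\varsigma_t$, set

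$$\bar x_k=-\sum_{t\ge0}\varsigma_tz_{k-(3t+1)N},\qquad d=\mathcal D\bar x,\qquad x_0=0.$$

Then $\sup_k|\bar x_k|\lesssim|\xi|$. A full-forecast solution can join $\bar x$ in $n$ steps and use no fuel afterward. For a sufficiently small fixed $\xi$, this gives $\kappa^*=\infty$ for every choice of signs.

Let $\varphi_t$ be the fuel that the controller spends on $[3tN,3(t+1)N)$. Then

$$\omega x_{3(t+1)N}=\lambda^{3N}\omega x_{3tN}+\varsigma_t\lambda^{2N}\omega\xi+O(|\lambda|^{3N}\varphi_t).$$

The sign $\varsigma_t$ first affects the drift at time $(3t+1)N$, so $x_{3tN}$ does not depend on it. Choose it so that the sum of the first two terms has modulus at least $|\lambda|^{2N}|\omega\xi|$. For large $N$, remaining in $cX$ requires $\varphi_t\gtrsim|\lambda|^{-N}$. The fuel therefore lasts for $O(RF|\lambda|^N)$ intervals of length $3N$. ∎

### D. Main results

**Theorem 1 (staircase law).** *Let $(A,B)$ be controllable, let $A$ have spectral radius one, and let $\mathcal P\ne\emptyset$. Let $X$ and $U$ be as in Section II, and fix $c>1$. For $F\ge1$, $N\ge N_0$, and $R\ge R_0$,*

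$$T^*\lesssim F\min_{\rho\in\mathcal P}N^\rho R^{\alpha(\rho,c)}.$$

*If $c<2$, or if $c$ is a noninteger and Assumption 1 holds, then*

$$T^*\asymp F\min_{\rho\in\mathcal P}N^\rho R^{\alpha(\rho,c)}.$$

*For $\mathcal P=\{2\}$, the last formula is (1).*

*Proof.* Lemma 7, applied to each $\rho\in\mathcal P$, gives the upper bound. Lemma 6 with $\chi=0$ gives the lower bound. ∎

**Theorem 2 (required horizon).** *Let $(A,B)$ be controllable, let $X$ and $U$ be as in Section II, and fix $c>1$ and $R\ge R_0$. For $F\ge1$, let $N^*$ be the least horizon for which $T^*\ge T$.*

1. *If the powers of $A$ are bounded, one controller with horizon $N_0$ achieves $\kappa_{c,RF}\ge\kappa^*$ for all $x_0\in X$ and all drifts.*
2. *If $\mathcal P=\emptyset$ and $\chi=1$, then $N^*\asymp\log(T/F)$ as $T/F\to\infty$.*
3. *If $\mathcal P\ne\emptyset$, then $N^*\asymp(T/F)^{1/\min\mathcal P}$ as $T/F\to\infty$.*

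*The constants in cases 2 and 3 may also depend on $R$.*

*Proof.* The powers of $A$ are bounded exactly when $\mathcal P=\emptyset$ and $\chi=0$, so the cases are exhaustive. The guaranteed time is nondecreasing in $N$ and $c$. Lemma 6, applied with $\min\{c,3/2\}$ in place of $c$, proves case 1 and the upper bounds on $N^*$. Lemma 8 proves the lower bound in case 2. Lemma 7 with $\rho=\min\mathcal P$ proves it in case 3. ∎

**Remark 3.** Without Assumption 1, the exponent of $R$ in Theorem 1 still grows linearly in $c$. Choose a window $X'$ as in case 1 of Remark 2 with $X\subset X'\subset\beta X$ for some $\beta\ge1$. Applying the theorem to $X'$ gives the lower bound with $\alpha(\rho,c')$ for every noninteger $c'\in(1,c/\beta]$.

## IV. Case Study: Spacecraft Station Keeping and Attitude Control

### A. Geostationary station keeping

With three-axis thrust and orbital rate $\Omega$, the Clohessy–Wiltshire equations are

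$$\ddot r_1=3\Omega^2r_1+2\Omega\dot r_2+u_1,\qquad\ddot r_2=-2\Omega\dot r_1+u_2,\qquad\ddot r_3=-\Omega^2r_3+u_3.$$

Zero-order-hold sampling with $0<\Omega\Delta t<\pi$ gives a controllable pair, and orbital perturbations enter as the drift in (2). The eigenvalue $1$ has a single block of size two, which describes along-track drift. The eigenvalues $e^{\pm i\Omega\Delta t}$ are semisimple.

Since $\dim E_2=1$, Assumption 1 holds for every window allowed in Section II. Equation (1) therefore applies for every noninteger $c>1$. At fixed margins, the required horizon is of order $\sqrt{T/F}$.

The out-of-plane motion, taken alone, falls under case 1 of Theorem 2 and needs only a bounded horizon. This is consistent with the design in [5], which uses a short horizon for inclination and a longer one for the other states.

### B. Attitude control

Linearize a thruster-controlled rigid spacecraft at rest and discretize by Euler's method. With inertia matrix $I_b$,

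$$A=\begin{bmatrix}I&\Delta t\,I\\0&I\end{bmatrix},\qquad B=\begin{bmatrix}0\\\Delta t\,I_b^{-1}\end{bmatrix}.$$

There are three blocks of size two, and $E_2$ is the space of attitude errors. Remark 2 covers ellipsoidal windows and products of an attitude window with a rate window. Equation (1) holds for both.

A momentum bias $H\ne0$ along the pitch axis changes the roll and yaw equations to

$$\dot\phi=\omega_1,\qquad\dot\psi=\omega_3,\qquad I_1\dot\omega_1=H\omega_3+u_1,\qquad I_3\dot\omega_3=-H\omega_1+u_3.$$

The eigenvalues are $0,0,\pm iH/\sqrt{I_1I_3}$, and all are semisimple. Under zero-order-hold sampling with a sufficiently short period, this subsystem is controllable and has bounded powers. With fixed fuel and window margins, a bounded horizon then matches its full-forecast time-before-exit for missions of any length.

## V. Conclusions

This paper quantified the cost of a finite forecast in fuel-limited DCOC for controllable linear plants with symmetric convex windows and a sufficiently large fuel margin. A bounded horizon matches the full-forecast time-before-exit exactly when the plant is Lyapunov stable. For every other plant, the required horizon grows as a logarithm or a root of the mission length.

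For polynomially unstable plants, the guaranteed time is comparable to a power of the fuel margin whose exponent rises at each integer value of the window factor. This law was proved for all windows when $c<2$, and for all noninteger $c$ under Assumption 1, which covers the station-keeping and attitude models above.

The constants were not optimized, and the guarantees concern worst-case drifts. The exact exponent at integer $c$, the exact exponent for $c>2$ without Assumption 1, and the extension to nonlinear plants remain open.
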